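# The Membership Query Complexity of Every Function of Monotone Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty showed that $g(M_1,\dots,M_k)$, where $g$ is any boolean function and the $M_i$ are unknown monotone terms, is learnable from $O(n^k)$ membership queries. This paper asks how the cost depends on $g$. We show that for every nonconstant $g$ it is $\Theta(n^{\nu(g)})$ for an explicit integer $\nu(g)$. One simple deterministic algorithm attains this bound, and randomization does not help.

The worst exponent is $k-1$, but almost every $g$ has exponent $\log k+\log\log k+O(1)$. We also determine exactly which families of functions $g$, with no bound on $k$, give classes that are learnable in polynomial time.

## 1 Introduction

How much does it matter, to a learner that asks only membership queries, how the terms of the target are combined? If $k$ monotone terms are combined by OR, about $n^{k-1}$ queries are necessary and sufficient (see [ABM14]). If they are combined by XOR, the exponent drops to about $\log k$ [RB91, CDGK91]. Bshouty [Bs97] covered both classes with one divide and conquer algorithm, which learns $g(M_1,\dots,M_k)$ for any *combiner* $g$ from $O(n^k)$ queries. That bound does not say why OR is harder than XOR, which of the two is typical, or whether every combiner has an exponent at all.

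We show that a single obstruction decides these questions. A *needle* is a function that treats its variables in pairs at all assignments but one. A combiner that can express a needle with $r$ pairs can hide one assignment among about $n^r$. Our main lemma is the converse: if there is no larger needle, then about $n^r$ membership queries can replace an equivalence query. The next section states what follows from this.

## 2 Results

We prove the following.

- For every nonconstant $g$ there is an integer $\nu(g)$ such that learning $g(M_1,\dots,M_k)$ takes $\Theta(n^{\nu(g)})$ membership queries. The algorithm is deterministic and needs to know only $\nu(g)$. The lower bound holds for randomized algorithms that know $g$. When $k=O(\log n)$, the optimal number of queries and the optimal time are both $n^{\Theta(\nu(g))}$.

To our knowledge, the exponent had been studied only for particular combiners: OR [A88, BGHM96, ABM14], XOR [RB91, CDGK91] and decision lists [GLR01]. The extended teaching dimension [H95] characterizes membership query complexity in general, but here it leaves a factor of nearly $n$ undetermined and gives no efficient algorithm. Functions of $k$ terms were introduced in [BS90]. If equivalence queries are also allowed, they are all learnable in time $\mathrm{poly}(n,2^k)$ [BBB+00].

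- For constant $k\ge2$, the class of all functions of $k$ monotone terms takes $\Theta(n^{k-1})$ membership queries.

This improves the $O(n^k)$ bound of [Bs97] to the optimal one.

- Almost every combiner has $\nu(g)=\log k+\log\log k+O(1)$.

So the exponent in [Bs97] is exponentially too large for a typical combiner. We also show that adaptivity can reduce the exponent from at least $k-2$ to $O(\log k)$.

- For any family of combiners, of any arities, the resulting class is learnable in time polynomial in $n$, unless it contains all monotone functions or all their negations.

It is remarked in [Bs97] that constant $k$ is necessary when all combiners are allowed. This result shows that the ability to express monotone DNF, up to negation, is the only obstacle.

## 3 Preliminaries

Let $B=\{0,1\}$ and $[r]=\{1,\dots,r\}$. Logarithms are in base 2. For assignments, $\vee$, $\wedge$ and $\le$ are taken entrywise. We write $\mathbf 0$ and $\mathbf 1$ for the constant assignments, $e_i$ for the assignment whose only 1 is in entry $i$, and $\bar e_i$ for its complement. The value of $[E]$ is 1 if the statement $E$ holds and 0 otherwise.

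A *monotone term* is a conjunction of unnegated variables or one of the constants 0 and 1. For $g:B^k\to B$, the class $C_g$ consists of the functions $g(M_1,\dots,M_k)$, in any number of variables, where the $M_i$ are monotone terms. A conjunction of monotone terms is a monotone term. Hence **$C_g$ is closed under substituting monotone terms for variables**.

A learner gets $n$ and an oracle for a target $f\in C_g$ on $n$ variables. It must output a circuit that computes $f$. A randomized learner must succeed with probability at least $2/3$.

A *needle of order* $r\ge1$ is a function of $u,v\in B^r$ of the form
$$N(u,v)=h(u\wedge v)\oplus[u=\mathbf 0\text{ and }v=\mathbf 1],$$
where $h:B^r\to B$ is arbitrary. For nonconstant $g$, we define **$\nu(g)$ to be the largest order of a needle in $C_g$**. Lemma 5 will show that $\nu(g)\le k$, so it can be computed by a finite search.

The term 0 is allowed only for convenience. Replacing it by the conjunction of all the variables changes a function only at $\mathbf 1$ and keeps a needle a needle. So neither $\nu(g)$ nor Result 1 below depends on this convention.

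## 4 Techniques and Results

### 4.1 Hiding a needle

We start with some basic facts.

**Lemma 1.** *Let $g$ be nonconstant.*

1. *We have $\nu(g)\ge1$, and $C_g$ contains needles of all orders up to $\nu(g)$.*
2. *If a needle is in $C_g$, then so is its function $h$.*
3. *If $\mathrm{OR}_{r+1}$ or its negation is in $C_g$, then $\nu(g)\ge r$.*

**Proof.** The negation of a needle is a needle. The function $v_1=u_1v_1\oplus\bar u_1v_1$ is a needle of order 1, and fixing all inputs of $g$ but one suitably gives $v_1$ or its negation. Substituting $u_{r-1},v_{r-1}$ for $u_r,v_r$ lowers the order of a needle by one. This proves the first part. The second follows from $h(v)=N(\mathbf 1,v)$. For the third,
$$u_1v_1\vee\dots\vee u_rv_r\vee v_1v_2\cdots v_r$$
is a needle with $h=\mathrm{OR}_r$. $\square$

The last formula underlies the known lower bounds for monotone DNF [A88, BGHM96]. Their argument works for every needle.

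**Lemma 2.** *If $C_g$ contains a needle of order $r\le n$, then every randomized learner for $C_g$ asks at least $\frac23\lfloor n/r\rfloor^r-1$ membership queries in the worst case.*

**Proof.** Partition the variables into $r$ blocks, each of size at least $\lfloor n/r\rfloor$. Let $f_0$ be $h$ applied to the conjunctions of the blocks. Let $a$ be a choice of one variable from each block. In the needle, substitute the chosen variable of block $j$ for $u_j$ and the conjunction of the rest of that block for $v_j$. The resulting function $f_a\in C_g$ differs from $f_0$ only at the assignment $p_a$ whose zeros are the chosen variables.

Fix the coins of a learner that asks at most $q$ queries, and answer up to $q$ of its queries according to $f_0$. The learner behaves identically on all $f_a$ for which $p_a$ is not asked in this run, so it is correct on at most one of them. It is therefore correct for at most $q+1$ choices of $a$. Averaging over the coins gives $q+1\ge\frac23\lfloor n/r\rfloor^r$. $\square$

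### 4.2 Learning when there is no large needle

Let $f=g(M_1,\dots,M_k)$ be the target. For each $M_i\ne0$, let $m_i$ be its least satisfying assignment. Let $\Lambda$ be the set of all joins of subsets of the $m_i$, including $\mathbf 0$. Then $|\Lambda|\le2^k$. For an assignment $x$, let $x^*$ be the largest element of $\Lambda$ below $x$. All assignments between $x^*$ and $x$ satisfy the same terms, so $f$ is constant on them.

The learner keeps a set $L\subseteq\Lambda$ that contains $\mathbf 0$ and is closed under $\vee$, together with the values of $f$ on $L$. Initially $L=\{\mathbf 0\}$. Let $\lfloor x\rfloor$ be the largest element of $L$ below $x$. The hypothesis is $x\mapsto f(\lfloor x\rfloor)$, and we call $x$ *bad* if $f(x)\ne f(\lfloor x\rfloor)$.

Given a bad assignment, the learner enlarges $L$ by walking down, as in Angluin's algorithm [A88]. Joins of minimal points are used in a related way in [Bs25].

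**Lemma 3.** *From a bad assignment one can find an element of $\Lambda\setminus L$ with $O(kn)$ membership queries.*

**Proof.** Let $x$ be bad and start with $z=x$. In one *pass*, go over the entries where $z$ is 1 and $\lfloor x\rfloor$ is 0, and flip each of them if this preserves $f(z)$. Stop after a pass in which nothing is flipped.

Throughout the walk $\lfloor x\rfloor\le z^*$, and flipping an entry where $z$ exceeds $z^*$ preserves $f(z)$. So a pass that does not change the set of satisfied terms ends with $z=z^*$. The pass after it either flips nothing or falsifies a term. Hence there are at most $2k+2$ passes, and at the end $z\in\Lambda$.

Finally, $\lfloor x\rfloor\le z\le x$ and $f(z)=f(x)\ne f(\lfloor x\rfloor)$. Since $\lfloor x\rfloor$ is the largest element of $L$ below $x$, we have $z\notin L$. $\square$

It remains to find a bad assignment without an equivalence oracle. A *piece* is either an element of $L$, which has cost 1, or one of the assignments $\bar e_i$, which has cost 2. Every assignment is a meet of pieces, with $\mathbf 1$ being the empty meet. The *cost* of an assignment is the least total cost of such a representation. The following is our main lemma.

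**Lemma 4.** *Suppose $C_g$ contains no needle of order $d+1$. If there is a bad assignment, then there is one of cost at most $2d+1$.*

**Proof.** Let $x$ be a bad assignment of least cost $c$, and suppose $c\ge2d+2$. Take a representation of $x$ of cost $c$. Its pieces can be divided into $r=d+1$ groups, each of cost at least 2: put each $\bar e_i$ in its own group, pair up the elements of $L$, and merge any surplus into the last group.

Let $\alpha_j$ be the meet of group $j$, and let $\beta_j=\lfloor\alpha_j\rfloor$. For $u,v\in B^r$ define
$$X(u,v)=\bigwedge_{j:\,u_j=0}\alpha_j\ \wedge\bigwedge_{j:\,v_j=0}\beta_j .$$
Entry $i$ of $X(u,v)$ is the conjunction of the $u_j$ with $\alpha_j[i]=0$ and the $v_j$ with $\beta_j[i]=0$. This is a monotone term, so $N(u,v)=f(X(u,v))$ is in $C_g$.

An element of $L$ is below $\alpha_j$ if and only if it is below $\beta_j$. Therefore $\lfloor X(u,v)\rfloor$ depends only on $u\wedge v$, and we may write
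$$f(\lfloor X(u,v)\rfloor)=h(u\wedge v).$$

Since $\beta_j\le\alpha_j$, index $j$ contributes one of three things to $X(u,v)$:

- the single piece $\beta_j$, if $v_j=0$;
- nothing, if $u_j=v_j=1$;
- the whole of group $j$, if $u_j=0$ and $v_j=1$.

The first two are strictly cheaper than the third. So for $(u,v)\ne(\mathbf 0,\mathbf 1)$ the assignment $X(u,v)$ has cost less than $c$. It is therefore not bad, and $N(u,v)=h(u\wedge v)$. On the other hand $X(\mathbf 0,\mathbf 1)=x$ is bad, so $N(\mathbf 0,\mathbf 1)\ne h(\mathbf 0)$. Thus $N$ is a needle of order $d+1$, a contradiction. $\square$

We can now determine the complexity of every class $C_g$.

**Result 1** *Let $g:B^k\to B$ be nonconstant. There is a deterministic algorithm that, given any integer $d\ge\nu(g)$, learns $C_g$ with*
$$O\big(4^k(n+4^{k+1})^d\big)$$
*membership queries, in time $\mathrm{poly}(n,2^k,d)$ times this bound. Consequently, for fixed $g$ the deterministic and randomized query complexities of $C_g$ are both $\Theta(n^{\nu(g)})$. For $k=O(\log n)$, the optimal query complexity and time are $n^{\Theta(\nu(g))}$.*

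**Proof.** In each round the learner asks all assignments of cost at most $2d+1$. If none is bad, the hypothesis is correct by Lemma 4. Otherwise it finds $z\in\Lambda\setminus L$ by Lemma 3, adds $z\vee l$ to $L$ for every $l\in L$, and asks for the values of the new elements. There are at most $2^k$ rounds.

Let $K=2^k+1$. Counting representations by the number $q$ of pieces $\bar e_i$, the number of assignments tested in one round is at most
$$\sum_{q=0}^{d}n^qK^{2(d-q)+1}\le K(n+K^2)^d .$$
This gives the upper bound. The lower bounds follow from Lemma 2, since $\nu(g)\le k$ by Lemma 5 below. $\square$

### 4.3 The worst combiner and some familiar ones

In this subsection we bound $\nu(g)$ using multilinear polynomials.

**Lemma 5.** *Let $N=g(M_1,\dots,M_k)$ be a needle of order $r$. For every $S\subsetneq[r]$, the term $v_1\cdots v_r\prod_{j\in S}u_j$ is a conjunction of some of the $M_i$. Moreover, over every field the multilinear polynomial of $g$ has at least $2^r-1$ nonconstant monomials. In particular $r\le k$.*

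**Proof.** As polynomials,
$$N=h(u_1v_1,\dots,u_rv_r)\pm v_1\cdots v_r\prod_{j=1}^r(1-u_j).$$
A monomial of the first summand contains $u_j$ whenever it contains $v_j$. So none of the $2^r-1$ monomials in the statement is cancelled. Each monomial of $N$ is obtained from a monomial of $g$ by substituting the $M_i$, and each monomial of $g$ yields at most one. $\square$

**Result 2** *For constant $k\ge2$, the class of all functions of $k$ monotone terms has membership query complexity $\Theta(n^{k-1})$.*

**Proof.** Let $g(M_1,\dots,M_k)$ be a needle of order $r\ge2$. By Lemma 5 with $S=\{j\}$, some $M_i$ contains $u_j$ and no other $u$-variable. With $S=\emptyset$, some $M_i$ contains $v_1$ and no $u$-variable. These are $r+1$ different terms, so $\nu(g)\le k-1$.

Now run the algorithm of Result 1 with $d=k-1$. It does not use $g$. The lower bound holds already for $g=\mathrm{OR}_k$, by Lemmas 1 and 2. $\square$

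Let $\mathrm{MOD}_m(z_1,\dots,z_k)=[\sum z_i\not\equiv0 \bmod m]$.

**Observation 3**

1. *$\nu(\mathrm{XOR}_k)=\lfloor\log(k+1)\rfloor$.*
2. *If $g$ is monotone and nonconstant and its longest prime clause has length $c$, then $\nu(g)\in\{c-1,c\}$.*
3. *$\nu(\mathrm{MOD}_p)=O(\log k)$ for a fixed prime $p$, while $\nu(\mathrm{MOD}_6)=\Omega((\log k/\log\log k)^2)$.*

**Proof.** For the first part, Lemma 5 gives $2^r-1\le k$. Conversely, the XOR of the $2^r-1$ terms in that lemma is a needle with $h=\mathrm{AND}_r$.

For the second part, fixing the inputs outside a longest prime clause to 1 gives $\mathrm{OR}_c$, so $\nu(g)\ge c-1$. A monotone needle of order $r$ has $N(\mathbf 0,\mathbf 0)=0$ and $N(\mathbf 0,\mathbf 1)=1$, because these two values differ. So $h(\mathbf 0)=0$ and $h(u)=N(u,\mathbf 1)=1$ for $u\ne\mathbf 0$. Hence $\mathrm{OR}_r=h\in C_g$. By distributivity every function in $C_g$ is a $c$-CNF, so $r\le c$.

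For the third part, $\mathrm{MOD}_p=(\sum z_i)^{p-1}$ has at most $k^{p-1}$ monomials over $GF(p)$, and Lemma 5 applies. By [BBR94] there is a multilinear integer polynomial of degree $O(\sqrt r)$ that vanishes modulo 6 on $B^r$ exactly at $\mathbf 0$. With its coefficients reduced to $\{0,\dots,5\}$, it is a sum of $r^{O(\sqrt r)}$ monotone terms. So $\mathrm{OR}_r\in C_{\mathrm{MOD}_6}$ for some $r=\Omega((\log k/\log\log k)^2)$, and Lemma 1 applies. $\square$

### 4.4 Almost all combiners

The next result shows that a typical combiner is slightly harder than XOR and much easier than OR.

**Result 4** *All but a $2^{-\Omega(k)}$ fraction of the functions $g:B^k\to B$ satisfy*
$$\nu(g)=\log k+\log\log k+O(1).$$

**Proof.** Let $g$ be uniformly random and let $r=\lceil\log k+\log\log k\rceil+2$. There are at most $2^{(2r+1)k}$ tuples $M=(M_1,\dots,M_k)$ of monotone terms in $u,v\in B^r$. Fix one that satisfies the first conclusion of Lemma 5, since no other can give a needle.

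The vector $M(u,v)\in B^k$ determines the values of $v_1\cdots v_r$ and of each $v_1\cdots v_ru_j$. Hence the vectors $M(u,\mathbf 1)$ are distinct, and they differ from all the vectors $M(w,w)$ with $w\ne\mathbf 1$. If $g(M)$ is a needle then
$$g(M(u,\mathbf 1))=g(M(u,u))\qquad\text{for all }u\notin\{\mathbf 0,\mathbf 1\}.\tag{1}$$
The left sides are independent fair bits, and they are independent of the right sides. So (1) has probability $2^{2-2^r}$, and
$$\Pr[\nu(g)\ge r]\le2^{(2r+1)k+2-2^r}=2^{-\Omega(k\log k)},$$
because $2^r\ge4k\log k$ and $2r+1=(2+o(1))\log k$.

In the appendix we show that with probability $1-2^{-\Omega(k)}$ the class $C_g$ contains the OR of $\lfloor\log k+\log\log k\rfloor-7$ variables. Lemma 1 then gives the lower bound. $\square$

The constant verification step in [Bs97] asks a fixed Hamming ball around $\mathbf 1$. Our test set depends on earlier answers, and this dependence cannot be avoided.

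**Observation 5** *For all large $k$ there is a combiner $g$ with $\nu(g)=O(\log k)$ for which every deterministic nonadaptive learner asks at least $\binom{n}{k-2}$ queries.*

**Proof.** Choose $g$ uniformly subject to
$$g(z,1,0)=g(z,0,1)\oplus[z=\mathbf 0]\qquad\text{for all }z\in B^{k-2}.$$
Take any $k-2$ variables $y_1,\dots,y_{k-2}$, and let $P$ be the conjunction of the others. The functions
$$g(y_1P,\dots,y_{k-2}P,P,0)\quad\text{and}\quad g(y_1P,\dots,y_{k-2}P,0,P)$$
differ only at the assignment whose zeros are the $y_i$. A nonadaptive learner must ask all these assignments.

To bound $\nu(g)$, note that $B^k$ is divided into classes of one or two points, with one independent random bit for each class. Two points in one class are incomparable, while $M(u,u)<M(u,\mathbf 1)$ in (1). So the equations (1) form a graph on the classes with no loops and at least $(2^r-2)/2$ nonisolated vertices. This graph contains a forest with at least $(2^r-2)/4$ edges, so (1) has probability at most $2^{-(2^r-2)/4}$. The union bound in Result 4 now goes through with $r$ larger by 2. $\square$

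### 4.5 Any number of terms

In this subsection we drop the bound on $k$. An *upper neighbor* of $x$ is obtained by flipping one of its zeros. Let $s(g)$ be the maximum, over $f\in C_g$ and assignments $x$, of the number of upper neighbors of $x$ at which $f$ differs from $f(x)$.

Different upper neighbors of $x$ turn on disjoint sets of terms. It follows that $s(g)\le k$, and that $s(g)$ is the monotone block sensitivity of $g$ defined in [KLMY21]. We first show that if $s(g)$ is large, then $g$ can express a large OR.

**Lemma 6.** *If $s(g)\ge(r+1)^{6r}$, then $C_g$ contains $\mathrm{OR}_r$ or its negation.*

**Proof.** Identify an assignment with its set of ones. By fixing variables we get $\varphi\in C_g$ on $(r+1)^{6r}$ variables and $\xi\in B$ such that $\varphi(\emptyset)=\xi$ and $\varphi(\{i\})=\bar\xi$ for every $i$.

In one *attempt* we try to choose disjoint sets of variables $P_S$, one for each nonempty $S\subseteq[r]$, such that
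$$\varphi(Y_S)=\bar\xi,\qquad\text{where }Y_S=\bigcup_{\emptyset\ne S'\subseteq S}P_{S'} .$$
If we succeed, we substitute $\bigwedge_{j\in S}z_j$ for the variables of $P_S$ and 0 for the remaining variables. This gives $\xi\oplus\mathrm{OR}_r(z)$, and we are done.

Call a variable *fresh* if neither this attempt nor an earlier one has used it. We treat the sets $S$ in order of size. If $|S|=1$, let $P_S$ consist of one fresh variable. Otherwise let $W=\bigcup_{j\in S}Y_{S\setminus\{j\}}$. Let $P_S$ be any set $P$ of fresh variables, possibly empty, with $|P|\le r|W|$ and $\varphi(W\cup P)=\bar\xi$. If there is no such set, the attempt *fails at $W$*, and we know that
$$\varphi(W\cup P)=\xi\quad\text{for every set $P$ of at most $r|W|$ variables that are fresh at this time.}\tag{2}$$

The maximum size of $Y_S$ grows by a factor of at most $r(r+1)$ when $|S|$ grows by one. So all the sets $W$ and $Y_S$ have size between 1 and $D=(r+1)^{2r}$, and an attempt uses at most $2^rD$ variables. Since $r2^rD^2<(r+1)^{6r}$, we can make $rD$ attempts and still have a fresh variable $i$.

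Suppose all these attempts fail. Then $r$ of them fail at sets $W_1,\dots,W_r$ of one size $w$, listed in order of time. For nonempty $S\subseteq[r]$ with least element $j$, the set $\{i\}\cup\bigcup_{l\in S}W_l$ consists of $W_j$ and at most $(r-1)w+1\le rw$ variables that were fresh when the attempt failed at $W_j$. By (2) its value is $\xi$, while $\varphi(\{i\})=\bar\xi$. So substituting 1 for $i$, $z_j$ for the variables of $W_j$ and 0 for the rest gives $\bar\xi\oplus\mathrm{OR}_r(z)$. $\square$

**Result 6** *For nonconstant $g$ with $s=s(g)$, we have $\nu(g)\le2s$ and $\nu(g)=\Omega(\log s/\log\log s)$.*

**Proof.** The lower bound follows from Lemmas 6 and 1. For the upper bound, let $N\in C_g$ be a needle of order $r$. For each $j$, the value $N(e_j,\mathbf 1)=h(e_j)$ differs from one of the two distinct values $N(\mathbf 0,\mathbf 1)$ and $h(\mathbf 0)$. Both $N$ and $h$ are in $C_g$, so each case occurs for at most $s$ indices $j$. $\square$

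Both OR and XOR have $s=k$. So the upper bound is tight up to a constant factor, and the lower bound up to the factor $\log\log s$.

**Result 7** *Let $G$ be any set of nonconstant boolean functions and let $C=\bigcup_{g\in G}C_g$.*

1. *If $\nu$ is bounded on $G$, then $C$ is learnable from nonadaptive membership queries in time polynomial in $n$.*
2. *Otherwise $C$ contains all monotone functions or all their negations. In this case learning $C$ takes $2^{\Omega(n)}$ queries, and no learner asks a number of queries polynomial in $n$ and the arity $k$.*

**Proof.** If $\nu$ is bounded, then by Result 6 there is a constant $s$ with $s(g)\le s$ for all $g\in G$. The learner asks all assignments with at most $2s$ zeros. It extends the answers by the majority rule that is used in [GNS+16] for functions of low sensitivity. If $x$ has more than $2s$ zeros, then $f(x)$ is the majority of the values at the upper neighbors given by its first $2s+1$ zeros, because at most $s$ of these values differ from $f(x)$.

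Apply this rule recursively. The zero set of each assignment reached is a final segment of the zero set of $x$ together with at most $2s$ other entries. So $O(n^{2s+1})$ assignments are reached. Storing their values gives a polynomial time procedure for computing $f$, which the learner outputs as a circuit.

If $\nu$ is unbounded, then so is $s$, by Result 6. By Lemma 6, either $C$ contains $\mathrm{OR}_r$ for infinitely many $r$, or it contains the negation for infinitely many $r$. Substitution then gives every monotone DNF, or the negation of every monotone DNF. Lemma 2 with $r=\lfloor n/2\rfloor$ gives the bound $2^{\Omega(n)}$. Applied to a fixed $g\in G$ with $\nu(g)$ large, it rules out any given polynomial in $n$ and $k$. $\square$

## Appendix

A set $Y\subseteq B^r$ *shatters* $A\subseteq[r]$ if every assignment to the entries in $A$ extends to an element of $Y$. We use Pajor's form of the Sauer–Shelah lemma [P85]: every $Y$ shatters at least $|Y|$ sets.

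**Lemma A1.** *Let $r$ be large, let $a=\lfloor r/4\rfloor$, and let $Y\subseteq B^r$ have size $\delta2^r$ with $\delta\ge1/r^2$. Then $Y$ shatters at least a $\sqrt\delta/2$ fraction of the sets of size $a$.*

**Proof.** The family $\mathcal D$ of shattered sets is closed under subsets and has at least $\delta2^r$ members. Let $A$ and $A'$ be independent random sets, each containing every element independently with probability $1-1/\sqrt2>0.29$. Their union is a uniformly random subset of $[r]$, so
$$\Pr[A\in\mathcal D]^2\ge\Pr[A\cup A'\in\mathcal D]\ge\delta .$$
Let $\phi_j$ be the fraction of the sets of size $j$ that are in $\mathcal D$. Since $\mathcal D$ is closed under subsets, $\phi_j$ is nonincreasing in $j$. By the Chernoff bound,
$$\sqrt\delta\le\Pr[A\in\mathcal D]\le\phi_a+\Pr[|A|<a]\le\phi_a+2^{-\Omega(r)} .$$
Since $\sqrt\delta\ge1/r$, the lemma follows. $\square$

**Lemma A2.** *Let $r=\lfloor\log k+\log\log k\rfloor-7$. For a uniformly random $g:B^k\to B$, we have $\mathrm{OR}_r\in C_g$ with probability $1-2^{-\Omega(k)}$.*

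**Proof.** We use the second moment method, and we assume throughout that $k$ is large. Let $R=2^r$, so that $R\le rk/120$. Let $a=\lfloor r/4\rfloor\ge r/5$ and $b=\binom ra$. Then $b\le2^{0.82r}=o(k)$, so $w=\lfloor k/(2b)\rfloor$ satisfies $wb\ge k/3$.

Choose a random tuple $M$ of $k$ monotone terms in $y_1,\dots,y_r$ as follows, with all choices independent.

- The first $r$ terms are $y_1,\dots,y_r$.
- For each $A\subseteq[r]$ of size $a$ there are $w$ terms, each the conjunction of a uniformly random subset of $\{y_j:j\in A\}$.
- The remaining terms, of which there are at least $k/3$, are uniformly random constants.

Let $Z(g)=\Pr_M[g(M(y))=\mathrm{OR}_r(y)\text{ for all }y]$. It is enough to show that $Z>0$ with the stated probability.

Let $M'$ be an independent copy of $M$. Because of the first $r$ terms, $M(y)=M'(y')$ is possible only when $y=y'$, and $M$ is injective. Hence $E_g[Z]=2^{-R}$ and
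$$\frac{E_g[Z^2]}{E_g[Z]^2}=E_{M,M'}\Big[2^{|\{y\,:\,M(y)=M'(y)\}|}\Big]=\sum_{Y\subseteq B^r}\pi(Y),$$
where $\pi(Y)$ is the probability that $M$ and $M'$ agree on all of $Y$. The empty set contributes 1.

Consider the sets with $0<|Y|<R/r^2$. There are at most $(3r^2)^{R/r^2}=2^{o(k)}$ of them, since $R/r^2\le k/r$. The constant terms give $\pi(Y)\le2^{-k/3}$ for each. So these sets contribute $2^{-\Omega(k)}$.

Now let $|Y|=\delta R$ with $\delta\ge1/r^2$. If $Y$ shatters $A$, then two conjunctions of variables indexed by $A$ agree on $Y$ only if they are equal. For two random ones this has probability $2^{-a}$. By Lemma A1,
$$\pi(Y)\le2^{-awb\sqrt\delta/2}\le2^{-rk\sqrt\delta/30}.$$
Since $\sqrt\delta\log(3/\delta)\le2$ for $0<\delta\le1$, the number of sets of this size is at most
$$(3/\delta)^{\delta R}\le2^{2R\sqrt\delta}\le2^{rk\sqrt\delta/60}.$$
So each size contributes at most $2^{-rk\sqrt\delta/60}\le2^{-k/60}$, and there are at most $R$ sizes.

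The sum is therefore $1+2^{-\Omega(k)}$. By the Cauchy–Schwarz inequality,
$$\Pr_g[Z>0]\ge\frac{E_g[Z]^2}{E_g[Z^2]}=1-2^{-\Omega(k)}.\qquad\square$$
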